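# Greedy HAG Search Guarantees a Speedup of Exactly 2, and Can Cost Θ(n/log n) Times the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchically aggregated computation graphs (HAGs) accelerate graph neural networks by sharing partial aggregations. They are found by a greedy search that repeatedly merges the most redundant pair of inputs. Experiments evaluate this search by its speedup, while existing analyses bound its savings. We ask how much speedup the search must deliver on a graph that admits a large one. As the optimal speedup tends to infinity, the guaranteed speedup tends to exactly 2. Merging d inputs at a time raises the limit to exactly d. On n-node graphs with optimal speedup at least S, the worst-case greedy speedup is Θ(log n / log(n/S)) for every fixed d, which edge density alone already ensures. Hence the approximation ratio for cost is Θ(n/log n). The same tight ratio holds for Paar's algorithm for XOR circuits, and the lower bound holds even against circuits without cancellation.

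## 1 Introduction

A layer of a graph neural network (GNN) combines, at every node, the activations of that node's neighbors. When neighborhoods overlap, the same partial result is needed many times. Jia et al. [1] introduced HAGs to compute such results once. Their search finds the pair of inputs shared by the most nodes, aggregates it, and repeats. On real graphs it cuts the number of aggregations by a factor of up to 6.3.

However, the theory of this search concerns a different quantity, the number of aggregations *saved*. A constant fraction of the optimal savings says little about speedup. If the best HAG removes 99.9% of the work and the search removes 50%, the savings differ by a factor of about 2, but the remaining work differs by a factor of 500.

We therefore ask: **if a graph admits a large speedup, how much speedup is the search guaranteed to find?** The approximation bound stated in [1] would give a limiting speedup of at least e ≈ 2.72, but Porter and Wootters [2] showed that this bound is false. One might still expect the guarantee to grow with the optimum, since merged nodes can be merged again.

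The guarantee does not grow. A single round of slightly more attractive merges can destroy all other sharing in the graph.

Our contributions are as follows.

- The limiting guarantee of the search is exactly 2, and that of its d-ary version is exactly d (Theorem 1).
- We determine the worst-case speedup up to constant factors, as a function of the graph size and the optimal speedup (Theorem 2).
- The approximation ratio for cost is Θ(n/log n) for every fixed d. For d = 2 this also determines the approximation ratio of Paar's algorithm (Theorem 3).

All results are unconditional and hold for every way of breaking ties.

## 2 Related Work

**Greedy HAG search.** Porter and Wootters [2] showed that the search can obtain as little as half of the optimal savings. They also studied the d-ary search used here, and proved a (1−1/e)/d guarantee for its single-layer version under a modified savings objective. Our bounds concern the remaining cost, for HAGs of any depth. Karloff and Mihail [3] drew the same distinction between savings and cost for view selection in databases.

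**Linear circuits.** A HAG for sum aggregation is a cancellation-free linear circuit [4], and the binary search coincides with Paar's algorithm [5]. Boyar and Find [6] showed that any heuristic without cancellation can be a factor Ω(n/log² n) worse than the best XOR circuit; see also [4, 7]. That bound comes from the power of cancellation, so it does not compare the greedy HAG with the best HAG. We are not aware of an earlier superconstant lower bound for this comparison. Theorem 3 gives the tight bound for both comparisons.

Our small example is a Kronecker product, a device used for circuit lower bounds in [7]. Lemma 2(b) is a form of the Nechiporuk–Mehlhorn–Pippenger bound [4].

**Graph and string compression.** Feder and Motwani [8] compress any graph with m edges to size O(m log(2n²/m)/log n) with a purpose-built algorithm. Lemma 3 shows that greedy search attains this bound, up to an additive O(n). On strings, the corresponding greedy algorithm is Re-Pair, or byte-pair encoding. It satisfies an analogous compression bound [9], and its savings are analyzed in [10]. From the work of Charikar et al. [11] we borrow the bound on the number of distinct substrings of a grammar. We also borrow the idea of steering a greedy compressor with repeated auxiliary input.

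## 3 Hierarchically Aggregated Computation Graphs

Let G be a directed graph with n nodes and edge set E. Each node acts as a *source*, which supplies an activation, and as a *receiver*, which aggregates its in-neighbors. We treat these roles as the two sides of a bipartite graph. Aggregation is associative and commutative, and must use each neighbor exactly once.

A *HAG* for G is an acyclic graph with edge set Ê on the sources, the receivers, and a set V_A of *aggregation nodes*. Sources have no incoming edges, and receivers have no outgoing edges. There is exactly one path from source u to receiver v if (u,v) ∈ E, and none otherwise. Every aggregation node lies on such a path.

We call sources and aggregation nodes *tokens*. The *cover* of a token is the set of sources that reach it. A receiver *holds* a token if the HAG has an edge from the token to the receiver.

## 4 Speedup of HAG Search

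### 4.1 Cost Function

We use the objective that is minimized in [1]:

$$\mathrm{cost}=|\hat E|-|V_A|.$$

It equals the number of binary aggregations plus the number of receivers that have a neighbor. Without aggregation nodes the cost is |E|. The *speedup* of a HAG is |E|/cost, and S\*(G) denotes the largest speedup of any HAG for G.

### 4.2 Search Algorithm

Fix d ≥ 2. The *redundancy* of a set of d tokens is the number of receivers that hold all of them.

> **Greedy_d.** Start from G. While some set of d tokens has redundancy at least 2:
> 1. Choose such a set with maximum redundancy.
> 2. Create an aggregation node with these d inputs.
> 3. In every receiver that holds all d tokens, replace them by the new node.

Greedy_2 is the search of [1] with unlimited capacity, where *capacity* is the allowed number of aggregation nodes. A step with redundancy g lowers the cost by (g−1)(d−1). At all times,

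$$\mathrm{cost}=(d-1)|V_A|+\#\{\text{edges into receivers}\}.\tag{1}$$

Write S_d(G) for the speedup of the output, under an arbitrary tie-breaking rule. Throughout, implied constants may depend on d, and logarithms have base 2.

### 4.3 Guarantees

Theorem 1 identifies the limiting guarantee. All proofs are in the appendices.

**Theorem 1.**

(a) *Every graph satisfies* $S_d(G)\ge d-O\big(S^*(G)^{-1/(d+4)}\big)$.

(b) *There are arbitrarily large graphs with* $S^*(G)=\Omega(n^{1/4})$ *and* $S_d(G)<d$.

Since Greedy_d runs in time $n^{d+O(1)}$, every constant guarantee is attainable in polynomial time. Theorem 2 shows that, for fixed d, only an optimal speedup of $n^{1-o(1)}$ forces a superconstant one.

**Theorem 2.** *Let n be sufficiently large and let* $2\le S\le 2^{-16d^2}n$. *Then*

$$\min\{S_d(G): G\text{ has }n\text{ nodes and }S^*(G)\ge S\}=\Theta\!\left(\frac{\log n}{\log(n/S)}\right).$$

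The lower bound uses the optimal speedup only to infer that the graph is dense. In the worst case, then, the search gains just a constant factor from the existence of a good HAG.

**Theorem 3.** *Over n-node graphs, the worst-case ratio of the cost of Greedy_d to the minimum cost is Θ(n/log n).*

*Over n×n Boolean matrices, the worst-case ratio of the number of gates used by Paar's algorithm to the minimum number is Θ(n/log n). This holds whether the minimum is over all XOR circuits or over cancellation-free ones.*

## 5 Hard Input Graphs

### 5.1 A Small Example

Take the projective plane of order 7, which has 57 points and 57 lines. The sources are pairs (i, P), where i ∈ [8] and P is a point. The receivers are pairs ({i,j}, ℓ), where i ≠ j and ℓ is a line. Such a receiver aggregates (i, P) and (j, P) for all P ∈ ℓ. The graph has 2,052 nodes.

The efficient HAG first sums along lines. However, a pair {(i,P), (j,P)} has redundancy 8, while a pair along a line has redundancy only 7. The search therefore merges all pairs of the first kind. Afterwards no two receivers share two tokens, and it stops.

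| Computation graph | Cost | Speedup |
|---|---|---|
| Input graph | 25,536 | 1 |
| Greedy_2 | 14,364 | 16/9 |
| Summing along lines first | 6,384 | 4 |

Larger planes make the last speedup unbounded and keep the greedy speedup below 2.

### 5.2 Dense Graphs

For Theorem 2, sources are grouped into blocks, and a receiver reads a short word from some of the blocks. Each half of a word depends on only part of the receiver's name. Each letter depends on only a short hash of the block's name. These two facts give a HAG of linear cost.

Extra *guide* receivers force the search to assemble whole words instead. Whole words are shared too rarely for further merging to gain more than a constant factor.

### 5.3 Capacity and Undirected Graphs

A capacity limit stops the search earlier, so it can only lower the greedy speedup. For large n, our efficient HAGs have fewer than n/4 aggregation nodes, which is the capacity used in the experiments of [1]. The negative results thus persist when both HAGs obey that limit.

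Our hard graphs are directed and bipartite. Adding the reverse edges doubles |E| and does not affect the search on the original edges. Reversing a HAG preserves its cost, so S\* does not decrease. Hence Theorem 2 and the first part of Theorem 3 also hold for undirected graphs. For such graphs the limit in Theorem 1 lies between d and 2d.

## 6 Conclusion

Greedy HAG search nearly halves the work on every highly compressible graph, and it may do no more. Its worst-case cost is Θ(n/log n) times the optimum. These are statements about the cost function, and the constants in Theorem 2 are far too large to describe practical graph sizes. We leave open whether a single polynomial-time algorithm can guarantee a speedup that tends to infinity with S\*.

## A Proof of Theorem 1

In all appendices, r and s are the numbers of non-isolated receivers and sources, and m = |E|. A *biclique* is a complete bipartite subgraph between sources and receivers.

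**Lemma 1.** *Suppose G has a HAG of cost c. Then c ≥ max(r,s). Moreover, for every K ≥ 2 there are at most Kc edge-disjoint bicliques, each with exactly K sources, that together contain all but at most Kc edges.*

*Proof.* Contract aggregation nodes of in-degree 1, and insert nodes to split larger in-degrees. Each operation changes |Ê| and |V_A| by the same amount. We may thus assume that aggregation nodes have in-degree 2 and non-isolated receivers have in-degree 1. Then c = |V_A| + r. Counting outgoing edges gives 2|V_A| + r ≥ |V_A| + s, so c ≥ s.

Regard each source as a letter. Assign to each aggregation node the concatenation of the words of its two inputs. The word of the token held by a receiver lists each neighbor of that receiver once. Cut this word into pieces of K letters, leaving fewer than K letters over. In total at most Kr ≤ Kc letters are left over.

Each piece crosses the boundary between the two inputs of the lowest node that contains it. It is determined by that node and one of K−1 offsets, so there are at most Kc distinct pieces. Each distinct piece forms a biclique with the receivers from whose words it was cut. These bicliques are edge-disjoint. ∎

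**Lemma 2.** *Suppose G has a HAG of cost c, and let b ≥ 2. Let F ⊆ E be such that no b sources have more than g common receivers in F.*

(a) *For every K ≥ b, we have* $|F|\le (b-1)m/K+(gK^{b+2}+K)c$.

(b) *If F = E, then* $c\ge m/(b+b^2g)$.

*Proof.* For (a), consider one biclique from Lemma 1. At most $gK^b$ of its receivers have b or more F-edges inside it, and they contribute at most $gK^{b+1}$ edges. For each other receiver, at most a (b−1)/K fraction of its edges in the biclique lie in F. Sum over the bicliques and add the leftover edges.

For (b), take K = b. Each biclique has at most bg edges, so m ≤ bc·bg + bc. ∎

**Part (a).** Let $g=\lfloor S^*(G)^{1/(d+4)}\rfloor$. We may assume g ≥ d, since otherwise the claim follows from S_d ≥ 1.

Consider the first moment at which all redundancies are at most g. Each earlier step reduced the number of edges into receivers by more than g(d−1). Hence (d−1)|V_A| ≤ m/g.

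Let F be the set of edges that still go directly from a source to a receiver. Every other edge into a receiver accounts for at least d edges of G, so there are at most m/d of those. Apply Lemma 2(a) with b = d, K = g and c = m/S\*(G). By (1),

$$\frac{\mathrm{cost}}{m}\le\frac1g+\frac1d+\frac{d-1}{g}+\frac{2g^{d+3}}{S^*(G)}\le\frac1d+\frac{d+2}{g}.$$

Later steps only lower the cost. This proves (a).

**Part (b).** For large k, put $\Delta=\binom{k-1}{d-1}$ and choose a prime q with Δ ≤ q ≤ 2Δ. Take a projective plane of order q, with N = q²+q+1 points and N lines.

The sources are pairs (i,P), where i ∈ [k] and P is a point. The receivers are pairs (e,ℓ), where e is a d-subset of [k] and ℓ is a line. Join (i,P) to (e,ℓ) when i ∈ e and P ∈ ℓ. Then m = kΔN(q+1) and n = O(Δ⁴).

*An efficient HAG.* For each i and ℓ, aggregate {i}×ℓ, and let each receiver hold d of these nodes. The cost is kNq + kΔN. So S\* ≥ Δ(q+1)/(q+Δ) > Δ/2.

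*The greedy HAG.* We claim that the search merges exactly the sets e×{P}. Suppose it has merged only such sets so far. Then every token has a single associated point. Consider d tokens with positive redundancy.

- If they involve two different points, they determine ℓ. Any one source (i,P) in their covers forces i ∈ e. So their redundancy is at most Δ ≤ q.
- If they involve only one point P, they form an unmerged set e×{P}. Its redundancy is q+1.

The search therefore continues until every set e×{P} is merged. Two of the resulting nodes share at most one receiver, so it then stops. There remain m/d edges into receivers, and (1) gives S_d < d. ∎

## B Proof of Theorem 2

### B.1 Lower Bound on the Speedup

**Lemma 3.** *If r ≥ 2, the cost of Greedy_d is at most*

$$(d-1)r+O\!\left(\frac{m\log(2rs/m)}{\log r}\right).$$

*Proof.* Discard isolated sources and receivers, and divide the run into phases i = 0, 1, …. Let phase i begin with $T_i$ tokens and $m_i$ edges into receivers. Put $\tau_i=T_ir/m$, so that $\tau_i\ge\tau_0=rs/m\ge1$. The phase ends as soon as all redundancies are at most

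$$g_i=r/(d^{2i}\tau_i)^d.$$

That moment exists provided $g_i\ge1$, which we check below.

*Edges.* Call a token *old* if it existed at the start of phase i. At the end of the phase, let receiver v hold $u_v$ old tokens, and put $u=\sum_vu_v$. We have $\sum_v\binom{u_v}{d}\le g_i\binom{T_i}{d}$, and hence $\sum_v\max(u_v-d+1,0)^d\le g_iT_i^d$. By Hölder's inequality,

$$u\le(d-1)r+r^{1-1/d}g_i^{1/d}T_i=(d-1)r+m/d^{2i}.$$

Each new token held by a receiver replaces at least d old ones, so $m_{i+1}\le u+(m_i-u)/d$. Thus $a_i=d^i\big(m_i-(d-1)r\big)$ satisfies $a_{i+1}\le a_i+(d-1)m/d^i$. Since $a_0\le m$, it follows that

$$m_i\le(d-1)r+(d+1)m/d^i.\tag{2}$$

*Tokens.* Each step of phase i reduces the number of edges into receivers by more than $g_i$. So $T_{i+1}\le T_i+m/g_i$, which gives $\tau_{i+1}\le2(d^{2i}\tau_i)^d$. Put $\sigma_i=2d^{4i+4}\tau_i$. Using d ≥ 2, we obtain $\sigma_{i+1}\le\sigma_i^d$. Therefore

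$$\sigma_i\le\sigma_0^{d^i}\qquad\text{and}\qquad g_i\ge r/\sigma_0^{d^{i+1}}.$$

*Conclusion.* Let $L=\log r/(2\log\sigma_0)$. If L < 1, the lemma follows from cost ≤ m. Otherwise choose k with $d^k\le L<d^{k+1}$. Inductively, $g_i\ge\sqrt r\ge1$ for all i < k, so these phases are well defined. Also $T_k\le\sigma_km/r\le m/\sqrt r$. By (1) and (2), the cost after k phases is at most

$$(d-1)r+d(d+1)m/L+(d-1)m/\sqrt r.$$

Since $\sigma_0=2d^4rs/m$, the lemma follows. ∎

Now suppose S\*(G) ≥ S ≥ 2. Lemma 1 gives m ≥ S·max(r,s). In particular rs/m ≤ r/S and r ≥ S. By Lemma 3,

$$\frac1{S_d(G)}=O\!\left(\frac1S+\frac{\log(2r/S)}{\log r}\right).$$

The second term is nondecreasing in r, so we may replace r by n. It then dominates 1/S up to a constant, as one sees by treating S ≤ √n and S > √n separately. This proves the lower bound in Theorem 2.

The matching upper bound follows from the next statement.

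**Proposition 4.** *There is η = η(d) > 0 with the following property. For all sufficiently large n and every power of two q with* $2\le q\le n^\eta$*, some n-node graph satisfies*

$$S^*\ge n/q^{16d^2}\qquad\text{and}\qquad S_d=O(\log n/\log q).$$

Indeed, take the largest power of two q with $q^{16d^2}\le n/S$ and $q\le n^\eta$. Then q ≥ 2 and log q = Ω(log(n/S)). The rest of this appendix proves the proposition.

### B.2 The Graph

**Parameters.** Put $R=32q^{3d^2}$. Let p be the largest power of two with 2R²p⁷ ≤ n, and put M = R²p⁷. Thus n/256 < M ≤ n/2.

Let t be the largest power of d with $q^t\le p^{1/4}$, and put $Q=q^t$. Then $Q>p^{1/(4d)}$. For small η we have log p = Θ(log n) and t ≥ 7200d². In particular R ≤ Q. Finally, set

$$\varepsilon=\frac1{32Q^3},\qquad W=\frac{M}{4RQ^3},\qquad b=200d.$$

The number W is an integer, because R, Q and p are powers of two.

**Sources.** Let 𝔽 be the field with p elements, and identify the *positions* 1, …, t with distinct elements of 𝔽. Position j is on *side* 1 if j ≤ t/2, and on side 2 otherwise. Each side has at least t/3 positions.

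Let Y be a set of ⌊p⁷/(qt)⌋ polynomials over 𝔽 of degree at most 6. We call them *blocks*. The sources are the triples (y,j,a) ∈ Y×[t]×[q].

The *class* of the pair (y,j) is (j, y(j)), and its side is that of j. Each block has t distinct classes. Two different blocks share at most 6 classes.

**Active blocks.** Fix a set A ⊂ 𝔽 of size R and a surjective 𝔽₂-linear map $\pi:\mathbb F\to\mathbb F_2^{\log R}$. Let $Z=A\times\mathbb F\times\mathbb F_2^{\log R}$. A block y is *active* for z = (ρ,α,β) ∈ Z if π(α·y(ρ)) = β.

Each block is active for exactly a 1/R fraction of Z. Two different blocks are both active for at most a 7/R² fraction. To see this, note that they agree at no more than 6 values of ρ. At every other ρ, a 1/R fraction of the α satisfy π(αy(ρ)) = π(αy′(ρ)). In both cases only one β works.

**Main receivers.** There is a main receiver for each (z,x₁,x₂) ∈ Z×[p³]×[p³], so there are M of them. Fix a table Φ(z,x,κ) ∈ [q], indexed by z ∈ Z, x ∈ [p³] and κ ∈ [t]×𝔽. We choose Φ in Lemma 5.

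The receiver (z,x₁,x₂) is adjacent to (y,j,a) exactly when y is active for z and

$$a=\Phi\big(z,x_i,(j,y(j))\big),\quad\text{where } i \text{ is the side of } j.$$

The number of edges into main receivers is m₀ = M|Y|t/R.

**Guide receivers.** An *interval* is a set $\{kh+1,\dots,(k+1)h\}\subseteq[t]$ whose length h is a power of d. For each interval J of length at least d and each word $w\in[q]^J$, add W receivers adjacent to

$$\{(y,j,w_j):y\in Y,\ j\in J\}.$$

There are at most tQ ≤ Q² pairs (J,w), so there are at most M/(4RQ) guide receivers. Each has at most |Y|t neighbors. Hence m ≤ 2m₀.

The graph has at most 2M ≤ n nodes. Add isolated nodes to reach n.

**Lemma 5.** *For large n, the table Φ can be chosen with both of the following properties.*

(i) *Fix z, any k ≤ t distinct classes, and a symbol for each of them. The number of x ∈ [p³] for which Φ(z,x,·) takes these symbols on these classes lies in* $(1\pm\varepsilon)p^3q^{-k}$.

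(ii) *Fix a side, b distinct blocks, and b distinct pairs (z,x). Then these blocks have a class κ on that side for which Φ(z,x,κ) is not the same for all b pairs.*

*Proof.* Choose the entries of Φ independently and uniformly.

Each count in (i) is binomial with mean at least p³/Q. By the Chernoff bound, it fails with probability at most

$$2\exp\big(-\varepsilon^2p^3/(3Q)\big)\le2\exp(-p/3072).$$

There are at most $|Z|(tpq+1)^t=\exp(O(\log^2p))$ such counts.

In (ii), the blocks have at least $bt/3-6\binom b2\ge bt/4$ distinct classes on the given side. A fixed choice therefore fails with probability at most

$$q^{-(b-1)bt/4}\le p^{-(b-1)b/(16d)}\le p^{-12.4b}.$$

There are at most $2(p^7)^b(R^2p^4)^b\le2p^{12b}$ choices. A union bound completes the proof. ∎

### B.3 An Efficient HAG

For the main receivers, use three layers of edges.

1. For each ρ ∈ A, class κ, value λ ∈ 𝔽 and symbol a, create a node (ρ,κ,λ,a). It aggregates the sources (y,j,a) for which (y,j) has class κ and y(ρ) = λ. Each source feeds R nodes, so this takes at most Rp⁷ ≤ M edges.
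2. For each z = (ρ,α,β), side i and x ∈ [p³], create a node (z,i,x). It aggregates the nodes (ρ,κ,λ,a) with κ on side i, π(αλ) = β and a = Φ(z,x,κ). This takes at most |Z|·p³·tp² = R²tp⁶ ≤ M edges.
3. The receiver (z,x₁,x₂) holds (z,1,x₁) and (z,2,x₂). This takes 2M edges.

For the guide receivers, first aggregate Y×{j}×{a} for each j and a. Then combine these nodes once for each pair (J,w), and give each guide receiver a single edge. This takes at most p⁷ + tQ² + M/4 ≤ M edges.

Delete nodes that lie on no path from a source to a receiver. Every edge of G corresponds to exactly one path, and there are no other paths from sources to receivers. The resulting HAG has cost at most 5M and has o(M) aggregation nodes. Since |Y|t ≥ p⁷/(2q),

$$S^*\ge\frac{m_0}{5M}\ge\frac{M}{10qR^3}\ge\frac{n}{2^{27}q^{9d^2+1}}\ge\frac n{q^{16d^2}}.$$

### B.4 The Greedy Run

For a block y, an interval I and a word $w\in[q]^I$, the *segment* (y,I,w) is the set of sources $\{(y,j,w_j):j\in I\}$. Its *length* is |I|.

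Let h be a power of d with dh ≤ t. An *h-group* is a set of d segments of length h whose pairs (y,I) are distinct. It is a *family* if its union is a segment of length dh. Let ν(X) be the number of receivers that are adjacent in G to all sources of the h-group X.

**Lemma 6.** *Let X be an h-group that is a family, and X′ an h-group that is not. Then ν(X) > ν(X′). Moreover, ν(X) is at least 2 and exceeds the number of guide receivers.*

*Proof.* Put $\mu=M/(Rq^{dh})$. Since $q^{dh}\le Q$, there are at most μ/4 guide receivers.

*Groups within one block.* Such a group involves dh distinct classes. Apply Lemma 5(i) to x₁ and x₂ separately, for each z for which the block is active. The number of main receivers adjacent to the whole group lies between (1−ε)²μ and (1+ε)²μ. In particular ν(X) > μ/2, which proves the last sentence of the lemma. Two such counts differ by at most 4εμ ≤ 4εM/R = W/2.

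The number of guide receivers adjacent to the whole group is

$$W\sum_J q^{|J|-dh},$$

where J ranges over the intervals that contain all d intervals of the group. For a family, there is one such J of each length dh, d²h, …, t. For any other group within one block, the term of length dh is missing, and that term equals W. So ν(X) − ν(X′) ≥ W − W/2 > 0 when X′ lies in one block.

*Groups meeting several blocks.* Such a group involves at least $dh-6\binom d2\ge dh-3d^2$ distinct classes. All its blocks are active for at most a 7/R² fraction of Z. By Lemma 5(i), the number of main receivers adjacent to the whole group is at most

$$\frac7{R^2}\,M(1+\varepsilon)^2q^{3d^2-dh}=\frac{7(1+\varepsilon)^2}{32}\,\mu\le\frac\mu4.$$

Adding the guide receivers gives ν(X′) ≤ μ/2 < ν(X). ∎

**Lemma 7.** *Every run of Greedy_d first merges all families with h = 1, then all families with h = d, and so on up to h = t/d.*

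*Proof.* We identify tokens with their covers and argue by induction over the steps. Suppose that all families of shorter segments have been merged, that some families of length-h segments have been merged, and that nothing else has been merged.

Each segment created so far is then represented by exactly one token. Main receivers hold only segments of lengths h and dh.

An unmerged family X has redundancy exactly ν(X). Indeed, a receiver is adjacent to at most one symbol at each pair (y,j). So a receiver adjacent to all of X cannot have lost a token of X to a different family.

Now consider any other set of d tokens. If no main receiver holds all of them, its redundancy is at most the number of guide receivers.

Otherwise, the tokens are disjoint segments of lengths h or dh, all held by one main receiver. Choose a subsegment of length h from each, obtaining an h-group X′. The redundancy of the set is at most ν(X′). We check that X′ is not a family.

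- If all the tokens have length h, then X′ is the set itself. It is not an unmerged family by assumption, and no receiver holds all tokens of a merged family.
- If some token has length dh, then any family containing its chosen subsegment and adjacent to this receiver lies inside that token. The other chosen subsegments lie outside it.

By Lemma 6, as long as an unmerged family remains, the next step merges one. ∎

### B.5 The Remaining Cost

After the merges of Lemma 7, each main receiver holds one segment of length t for each of its active blocks. Let H be the bipartite graph formed by these tokens and the main receivers. It has m₀/t edges.

No b tokens have more than b² common receivers in H. Suppose otherwise. A main receiver is determined by its pairs (z,x₁) and (z,x₂), so for some side i these receivers have at least b distinct pairs (z,xᵢ). The b tokens belong to distinct blocks, since a receiver holds at most one token per block. All the receivers read the same words from these blocks. Thus Φ(z,xᵢ,κ) is the same for the b pairs, for every class κ of these blocks on side i. This contradicts Lemma 5(ii).

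Take the final greedy HAG and keep the part that leads from these tokens to the main receivers. This is a HAG for H, and by (1) its cost is no larger. Lemma 2(b), with g = b², shows that the greedy cost is at least

$$\frac{m_0}{t(b+b^4)}.$$

Since m ≤ 2m₀, we obtain S_d ≤ 2t(b+b⁴) = O(log n/log q). This proves Proposition 4 and Theorem 2. ∎

## C Proof of Theorem 3

**Lower bounds.** Take q = 2 in Appendix B. The graph has Ω(n²) edges and a HAG of cost O(n), while Greedy_d has cost Ω(n²/log n).

The cost and the number of binary aggregations differ by at most n. So the adjacency matrix has a cancellation-free circuit with O(n) gates, while Paar's algorithm, which is Greedy_2, uses Ω(n²/log n) gates. Allowing cancellation can only lower the optimum.

**Upper bounds.** The case r ≤ 1 is trivial. For r ≥ 2, note that m log(2rs/m) = O(rs). Lemma 3 therefore bounds the greedy cost by

$$(d-1)r+O(rs/\log r).$$

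By Lemma 1 the optimum is at least max(r,s). The ratio is thus O(r/log r) = O(n/log n).

For Paar's algorithm, first delete the rows with at most one nonzero entry. They need no gates and do not affect the run. Let r and s count the remaining rows and the nonzero columns, and again assume r ≥ 2. Each of these s inputs must feed a gate, so every XOR circuit has at least s/2 gates. Paar's algorithm uses cost − r gates, which is O(rs/log r) by Lemma 3 with d = 2. The ratio is again O(n/log n). ∎
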